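\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Convergence Proof for Policy Gradient Methods\\ with Distortion Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic bounds of Vijayan and Prashanth for policy gradient algorithms that maximize a distortion risk measure (DRM). The original proof controls the mean squared error of the gradient estimate through scalar and vector martingale inequalities. We control its bias instead, which reduces to the variance of one scalar sample mean. A single argument covers the on-policy and off-policy settings, for every step-size and batch size, and gives smaller bounds.
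\end{abstract}

\section{Introduction}
Risk-sensitive reinforcement learning (RL) judges a policy by the distribution of its cumulative reward, and not by the mean alone. A distortion risk measure (DRM) \cite{wang} does so by passing the tail probabilities through a function $g$ before integrating them. Vijayan and Prashanth \cite{vp} introduced an on-policy and an off-policy gradient algorithm for this objective. Their main results, Theorems 2 and 3 of \cite{vp}, bound the expected squared gradient norm after $N$ iterations with $m$ episodes each. The resulting rate is $O(1/\sqrt N)$.

In this paper, we prove these theorems by a shorter route. The DRM gradient is $-\int g'(1-F)\nabla F\,dx$, where $F$ is the cumulative distribution function (CDF) of the reward. Both algorithms estimate it by $v=-\int g'(1-H)D\,dx$, where $H$ estimates $F$ and $D$ estimates $\nabla F$. To first order in the step-size, the expected progress of an iteration depends only on $\E v$. Since $v$ is linear in $D$, and $D$ is unbiased,
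\[
\E v-\nabla\rho_g=\int \E\big[\big(g'(1-F)-g'(1-H)\big)D\big]\,dx .
\]
Only the scalar error $H-F$ has to be small. The vector error $D-\nabla F$ is never estimated.

\medskip
\textit{Related work.}
The proof in \cite{vp} is the only earlier proof of these theorems that we know. Pachal, Maniyar and Prashanth \cite{pmp} derive the Hessian of the DRM and analyze a Newton method. They take the gradient error bound and the Lipschitz constant of the gradient from \cite{vp}. Lepel and Barakat \cite{lb} treat the more general objectives of cumulative prospect theory, using a different estimator built from two independent batches.

The devices we use come from stochastic optimization. Telescoping with a random output iterate is due to Ghadimi and Lan \cite{gl}. Ajalloeian and Stich \cite{as} separate bias from noise in the descent inequality. Hu, Zhang, Chen and He \cite{hu} bound the bias of a plug-in estimate by the variance of the inner sample mean. The gradient form of that argument, as in He and Kasiviswanathan \cite[Appendix C.2]{hk}, is the closest precedent for the identity above. Ganesh and Aggarwal \cite{ga} study plug-in bias in multi-objective RL. Our contribution is to show that these devices replace the whole error analysis of \cite{vp}. No result of the cited papers is assumed.

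The two proofs compare as follows.

(i) Apart from two formulas in order statistics, the proof in \cite{vp} rests on eight lemmas and a gradient theorem. It applies the Azuma--Hoeffding inequality to $H$ and Hayes' vector martingale inequality \cite{hayes} to $D$. It then integrates both tail bounds and combines them into a mean squared error (MSE) bound, once for each setting. We need two lemmas for both settings together. The tools are the chain rule, Taylor's formula, the Cauchy--Schwarz inequality and the variance of a sample mean.

(ii) One could shorten the MSE calculation by replacing the tail bounds with variances. That would still require estimating $D-\nabla F$, and would leave a term of order $1/m$ even for linear $g$. Omitting the MSE removes this term from the final bound. We also halve the exponents of the bound on the importance sampling ratio.

(iii) The off-policy estimate is given in \cite{vp} both as an integral and as a sum over order statistics, and the two can differ. The analysis there concerns the integral. We cover the sum as well, by a three-line addition.

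Section \ref{sec:problem} sets up the problem, and Section \ref{sec:alg} recalls the algorithms and states the two lemmas. Section \ref{sec:main} states the bounds, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} concludes. Appendix \ref{sec:order} treats the order statistics.

\section{Problem formulation}\label{sec:problem}
\subsection{Distortion risk measure (DRM)}
A distortion function is a non-decreasing map $g:[0,1]\to[0,1]$ that fixes $0$ and $1$. If $X$ has CDF $F_X$ and $|X|\le M_r$, its DRM is
\[
\rho_g(X)=-M_r+\int_{-M_r}^{M_r} g(1-F_X(x))\,dx .
\]
All integrals in this paper are over $[-M_r,M_r]$.

\subsection{DRM-sensitive MDP}
Take a Markov decision process (MDP) with finitely many states and actions, a reward function $r$, a discount factor $\gamma\in(0,1)$ and a fixed initial state. An episode $\omega=(S_0,A_0,\dots,S_T)$ ends on reaching a terminal state. Its cumulative reward is $R(\omega)=\sum_{t<T}\gamma^t r(S_t,A_t,S_{t+1})$. Let $M_r$ be any bound on $|R|$, for instance $\max|r|/(1-\gamma)$. As in \cite{vp}, the policies $\pi_\theta$, $\theta\in\R^d$, give every action positive probability, and the episode length is bounded:
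\begin{itemize}
\item[(A1)] $T\le M_e$ almost surely.
\end{itemize}
In \cite{vp}, (A1) is inferred from properness of the policies. Properness alone does not suffice, since it allows a geometrically distributed $T$. However, the theorems of \cite{vp} are stated in terms of $M_e$ and have content only when it is finite. We therefore list (A1) as a hypothesis, as the same authors do in \cite{vp2}. We make no use of properness.

The set $\Omega$ of possible episodes is the same for all policies with positive action probabilities, and it is finite by (A1). Write $\p_\theta$ and $\E_\theta$ for the law of an episode and the expectation under $\pi_\theta$. The objective to be maximized is
\begin{equation}\label{eq:rho}
\rho_g(\theta)=-M_r+\int g(1-F_\theta(x))\,dx,\qquad F_\theta(x)=\p_\theta(R\le x).
\end{equation}
We set $\rho_g^*=\sup_\theta\rho_g(\theta)\le M_r$.

\section{DRM policy gradient algorithms}\label{sec:alg}
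\subsection{DRM policy gradient}
The regularity assumptions are those of \cite{vp}. Here $\|\cdot\|$ is the Euclidean or the operator norm.
\begin{itemize}
\item[(A2)] $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$ for all $\theta,s,a$.
\item[(A3)] $|g'|\le M_{g'}$ and $|g''|\le M_{g''}$ on $(0,1)$.
\end{itemize}
Thus $g'$ is $M_{g''}$-Lipschitz, and we extend it to $[0,1]$ by continuity. Put $\ell_\theta(\omega)=\sum_{t<T}\log\pi_\theta(A_t|S_t)$.

The first lemma collects the calculus that we need. The gradient formulas and the constant $L_{\rho'}$ are from \cite{vp}, and rest on the likelihood ratio method \cite{williams}. In Section \ref{sec:proofs} we read the constant off the Hessian, whose formula appears in \cite{pmp}.

\begin{lemma}[DRM policy gradient and smoothness]\label{lm:smooth}
Under (A1)--(A3), $\rho_g$ is twice differentiable, and
\begin{gather}
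\nabla F_\theta(x)=\E_\theta\big[\1\{R\le x\}\nabla\ell_\theta\big],\qquad
\nabla\rho_g(\theta)=-\int g'(1-F_\theta(x))\nabla F_\theta(x)\,dx,\label{eq:grad}\\
\|\nabla^2\rho_g(\theta)\|\le L_{\rho'}:=2M_rM_e\big(M_hM_{g'}+M_eM_d^2(M_{g'}+M_{g''})\big).\label{eq:L}
\end{gather}
\end{lemma}

\subsection{DRM optimization}
At the parameter $\theta$, episodes are sampled from a law $Q$ on $\Omega$. In the on-policy setting, $Q=\p_\theta$. In the off-policy setting, $Q$ is the law under a behavior policy $b$. It is required in \cite{vp} that $\pi_\theta$ be absolutely continuous with respect to $b$, so $b$ is positive too. The importance sampling ratio is $\psi(\omega)=\p_\theta(\omega)/Q(\omega)$. It equals $1$ on-policy and $\prod_{t<T}\pi_\theta(A_t|S_t)/b(A_t|S_t)$ off-policy. Let $M_s$ be a constant with
\[
\psi(\omega)\le M_s\quad\text{for all }\theta\text{ and }\omega .
\]
On-policy we take $M_s=1$. Off-policy such a constant exists because $\Omega$ is finite.

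Draw $m$ independent episodes from $Q$, and let $R_i,\psi_i,\nabla\ell_i$ be the values of $R,\psi,\nabla\ell_\theta$ on the $i$th one. Define
\begin{gather}
\widehat H(x)=\frac1m\sum_{i=1}^m\psi_i\1\{R_i\le x\},\qquad
D(x)=\frac1m\sum_{i=1}^m\psi_i\1\{R_i\le x\}\nabla\ell_i,\nonumber\\
H(x)=\min\{\widehat H(x),1\},\qquad
v(\theta)=-\int g'(1-H(x))\,D(x)\,dx.\label{eq:v}
\end{gather}
Starting from a fixed $\theta_0$, and with a fresh batch at each step, iterate
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\alpha\,v(\theta_k).
\end{equation}
The output is $\theta_J$, where $J$ is uniform on $\{0,\dots,N-1\}$ and independent of the episodes. The two choices of $Q$ give the algorithms DRM-OnP-LR and DRM-OffP-LR of \cite{vp}.

The second lemma contains all that we use about the estimate. It is also proved in Section \ref{sec:proofs}.

\begin{lemma}[Second moment and bias]\label{lm:bias}
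Let $K=4M_r^2M_e^2M_d^2M_s$. Under (A1)--(A3), for every $\theta$,
\[
\E\|v(\theta)\|^2\le KM_{g'}^2,\qquad
\|\E v(\theta)-\nabla\rho_g(\theta)\|^2\le\frac{KM_{g''}^2M_s}{m}.
\]
\end{lemma}

\section{Main results}\label{sec:main}
\begin{theorem}[DRM-OnP-LR and DRM-OffP-LR]\label{thm:main}
Assume (A1)--(A3). For every $\alpha>0$ and all integers $m,N\ge1$,
\begin{equation}\label{eq:main}
\E\|\nabla\rho_g(\theta_J)\|^2\le\frac{2(\rho_g^*-\rho_g(\theta_0))}{N\alpha}
+4M_r^2M_sM_e^2M_d^2\left(\alpha M_{g'}^2L_{\rho'}+\frac{M_{g''}^2M_s}{m}\right),
\end{equation}
where $M_s=1$ in the on-policy setting.
\end{theorem}

Since $M_s\ge\E\psi=1$, the right side of \eqref{eq:main} is at most
\[
\frac{2(\rho_g^*-\rho_g(\theta_0))}{N\alpha}
+4M_r^2M_s^2M_e^2M_d^2\left(\alpha M_{g'}^2L_{\rho'}+\frac{8(e^2M_{g'}^2+M_{g''}^2M_s^2)}{m}\right).
\]
This is the bound of \cite[Theorem 3]{vp}, and for $M_s=1$ it is the bound of \cite[Theorem 2]{vp}. So Theorem \ref{thm:main} implies both, with their constants. Substituting the step-size and batch size of \cite{vp} gives the rate.

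\begin{corollary}
Assume (A1)--(A3), and take $\alpha=1/\sqrt N$ and $m=\lceil\sqrt N\rceil$. Then
\[
\E\|\nabla\rho_g(\theta_J)\|^2\le
\frac{2(\rho_g^*-\rho_g(\theta_0))+K\big(M_{g'}^2L_{\rho'}+M_{g''}^2M_s\big)}{\sqrt N}.
\]
Hence $O(1/\epsilon^2)$ iterations give an $\epsilon$-stationary point, that is, $\E\|\nabla\rho_g(\theta_J)\|^2\le\epsilon$.
\end{corollary}

\section{Convergence proofs}\label{sec:proofs}
Write $F=F_\theta(x)$ and $B=M_eM_d$. By (A1) and (A2), $\|\nabla\ell_\theta\|\le B$ and $\|\nabla^2\ell_\theta\|\le M_eM_h$. Every expectation below is a finite sum. So is every integral, because the integrands are step functions of $x$ with jumps in the fixed finite set $R(\Omega)$. Derivatives, expectations and integrals therefore commute.

\begin{proof}[Proof of Lemma \ref{lm:smooth}]
We have $\p_\theta(\omega)=c(\omega)e^{\ell_\theta(\omega)}$, where the product $c(\omega)>0$ of the transition probabilities does not depend on $\theta$. Differentiating $F=\sum_{\omega:R(\omega)\le x}\p_\theta(\omega)$ gives
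\[
\nabla F=\E_\theta\big[\1\{R\le x\}\nabla\ell_\theta\big],\qquad
\nabla^2F=\E_\theta\big[\1\{R\le x\}(\nabla^2\ell_\theta+\nabla\ell_\theta\nabla\ell_\theta^\top)\big].
\]
Hence $\|\nabla F\|\le B$ and $\|\nabla^2F\|\le M_eM_h+B^2$. If the event $\{R\le x\}$ is empty or all of $\Omega$, then $F$ is constant in $\theta$, and this $x$ contributes zero to the derivatives of \eqref{eq:rho}. For every other $x$ we have $0<F<1$ for all $\theta$. The chain rule then gives \eqref{eq:grad} and
\[
\|\nabla^2\rho_g(\theta)\|=\Big\|\int\big(g''(1-F)\nabla F\nabla F^\top-g'(1-F)\nabla^2F\big)dx\Big\|
\le2M_r\big(M_{g''}B^2+M_{g'}(M_eM_h+B^2)\big).
\]
The right side is $L_{\rho'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:bias}]
Fix $x$. Since $\psi=\p_\theta/Q$, we have $\E\psi=1$, $\E\widehat H=F$ and, by \eqref{eq:grad}, $\E D=\nabla F$. From $\|D\|^2\le\frac{B^2}{m}\sum_i\psi_i^2$ and $\psi^2\le M_s\psi$, we get
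\begin{equation}\label{eq:D}
\E\|D\|^2\le B^2M_s .
\end{equation}
Truncation at $1$ cannot move $\widehat H$ away from $F\le1$, so
\begin{equation}\label{eq:H}
\E(H-F)^2\le\operatorname{Var}\widehat H\le\frac{\E[\psi^2\1\{R\le x\}]}{m}\le\frac{M_sF}{m}\le\frac{M_s}{m}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:D}, $\E\|v\|^2\le2M_rM_{g'}^2\int\E\|D\|^2dx\le KM_{g'}^2$. For the bias, substitute $\nabla F=\E D$ in \eqref{eq:grad} and use that $g'$ is Lipschitz:
\begin{align*}
\|\E v-\nabla\rho_g(\theta)\|
&=\Big\|\int\E\big[\big(g'(1-F)-g'(1-H)\big)D\big]dx\Big\|\\
&\le M_{g''}\int\sqrt{\E(H-F)^2\;\E\|D\|^2}\;dx
\le\frac{2M_rM_{g''}BM_s}{\sqrt m}.
\end{align*}
The first inequality is Cauchy--Schwarz, which needs no independence between $H$ and $D$. The second uses \eqref{eq:D} and \eqref{eq:H}. Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
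Let $\E_k$ denote expectation given $\theta_k$, and put $a=\nabla\rho_g(\theta_k)$ and $u=\E_kv(\theta_k)$. Taylor's formula with Lagrange remainder, applied to \eqref{eq:update}, gives by \eqref{eq:L}
\[
\E_k\rho_g(\theta_{k+1})-\rho_g(\theta_k)\ge\alpha\langle a,u\rangle-\frac{\alpha^2L_{\rho'}}{2}\,\E_k\|v(\theta_k)\|^2 .
\]
Expanding the square shows that $\|a\|^2\le2\langle a,u\rangle+\|u-a\|^2$. The batch at step $k$ is fresh, so Lemma \ref{lm:bias} applies given $\theta_k$. Therefore
\[
\|\nabla\rho_g(\theta_k)\|^2\le\frac2\alpha\big(\E_k\rho_g(\theta_{k+1})-\rho_g(\theta_k)\big)
+K\left(\alpha M_{g'}^2L_{\rho'}+\frac{M_{g''}^2M_s}{m}\right).
\]
Take expectations and average over $k=0,\dots,N-1$. The left side becomes $\E\|\nabla\rho_g(\theta_J)\|^2$. The differences on the right sum to $\E\rho_g(\theta_N)-\rho_g(\theta_0)\le\rho_g^*-\rho_g(\theta_0)$, and \eqref{eq:main} follows.
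\end{proof}

\section{Conclusions and future work}\label{sec:concl}
The convergence bounds for both DRM policy gradient algorithms follow from a Hessian bound and the variance of a weighted empirical CDF. No concentration inequality or MSE bound for the gradient is required. In the resulting bound, the batch size serves only to offset the curvature of $g$.

The argument uses a Lipschitz $g'$ and bounded episodes. A natural next step is to look for equally short analyses for distortion functions with a corner, such as that of conditional value-at-risk, and for episodes of unbounded length.

\appendix
\section{The gradient estimate in terms of order statistics}\label{sec:order}
Relabel the episodes so that $R_1\le\dots\le R_m$. Set $R_{m+1}=M_r$ and $h_i=\min\{1,\frac1m\sum_{j\le i}\psi_j\}$. To the left of $R_1$ we have $D=0$. On $[R_i,R_{i+1})$ we have $H=h_i$ and $D=\frac1m\sum_{j\le i}\psi_j\nabla\ell_j$. Thus \eqref{eq:v} reads
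\[
v(\theta)=\frac1m\sum_{i=1}^m(R_i-R_{i+1})\,g'(1-h_i)\sum_{j\le i}\psi_j\nabla\ell_j .
\]
Lemmas 3 and 6 of \cite{vp} give this sum with the right derivative $g'_+(0)$ in place of $g'(1-h_m)$. When that derivative exists, it equals our $g'(0)$ by the mean value theorem. On-policy, $h_m=1$ and the two sums agree. Off-policy, $h_m$ may be less than $1$. The sum in \cite{vp} is then \eqref{eq:v} with $H$ replaced by
\[
\widetilde H(x)=\begin{cases}1,& \text{if }R_i\le x\text{ for all }i,\\ H(x),&\text{otherwise.}\end{cases}
\]

\begin{lemma}
Lemma \ref{lm:bias}, and hence Theorem \ref{thm:main}, hold with the same constants when $\widetilde H$ replaces $H$.
\end{lemma}
\begin{proof}
The proof of Lemma \ref{lm:bias} uses only two properties of $H$, namely $0\le H\le1$ and $\E(H-F)^2\le M_s/m$. The first is clear for $\widetilde H$. For the second, let $q=Q(R>x)$. Then $1-F\le M_sq$ and $q(1-q)^m\le qe^{-mq}\le1/m$. By \eqref{eq:H},
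\[
\E(\widetilde H-F)^2\le\E(H-F)^2+(1-F)^2(1-q)^m\le\frac{M_sF}{m}+\frac{M_s(1-F)}{m}=\frac{M_s}{m}.\qedhere
\]
\end{proof}

\end{document}
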